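# Quantizing Long Blocks With Randomized Hadamard Transforms: Four Transforms Reach the Entropy Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector quantizers are commonly designed for inputs that have undergone a uniform random rotation (URR), and then deployed with a few randomized Hadamard transforms (RHTs). Ben-Basat et al. proved that three RHTs preserve the error of any fixed codebook on blocks of fixed size. They left open what happens when blocks grow, and suggested that a fourth RHT may be needed.

We answer this question. Split a $d$-dimensional vector into $L$ consecutive blocks of size $k=d/L$. Three RHTs preserve the error of every codebook, up to a vanishing term, if and only if $k=o(d)$. For blocks of linear size they can lose $\Omega(1/L)$, even at one bit per coordinate.

Our main result is that a fourth RHT makes the loss exponentially small. For every input, each block is within $\mathcal O(e^{-cL}+d^{-c})$ of a standard Gaussian vector in per-coordinate 2-Wasserstein distance. The bound holds for all codebooks at once, regardless of their size or radius. Its dependence on $L$ is optimal up to the constant in the exponent, among all rotations generated from $\mathcal O(d)$ random bits.

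## 1 Introduction

Many quantizers rotate their input at random before compressing it. After a URR, the distribution of the vector depends only on its norm, so a single codebook serves every input. This idea is used for gradient compression [2], nearest-neighbor search [3] and model weights [4, 5]. A URR costs $\mathcal O(d^2)$ operations, so implementations substitute a short composition of RHTs [6], each costing $\mathcal O(d\log d)$.

This substitution has recently been justified for small blocks. Two RHTs make each coordinate nearly Gaussian [1, 7], and one RHT with dithering suffices for high-resolution scalar quantization [8]. For vector quantization (VQ), Ben-Basat et al. [1] showed that two RHTs can fail and that three succeed for a fixed block size and a fixed codebook. Compositions of RHTs have also been studied for dimension reduction [9], where the goal is to preserve norms.

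However, a quantizer approaches Shannon's limit only when its blocks are long. This motivates trellis codes [5] and block-spherical codebooks [10]. Tracking the constants in [1] gives a vanishing per-coordinate bound for $k=o(d^{1/3})$. More generally, high-dimensional central limit theorems [11, 12] have errors polynomial in the ratio between the dimension and the number of summands. Here that ratio is $k/d=1/L$.

In this paper, we show that a polynomial loss is unavoidable with three RHTs and that a fourth RHT reduces it to $e^{-\Omega(L)}$. Four RHTs use $4L$ random bits for each coordinate of a block. Our theorem says that they produce all $k$ coordinates jointly to $\Omega(L)$ bits of precision.

The proof has two independent parts. The first shows that a block can be simulated, with exponentially small error, from a very noisy copy of the vector that enters the last Hadamard matrix. The second shows that this noisy copy is almost Gaussian in relative entropy, in all $d$ coordinates simultaneously.

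Our results are as follows (see also Table 1).

- **The range of three RHTs (§3).** The per-coordinate distance from a Gaussian block is $\mathcal O(\sqrt{k/d})$. An explicit one-bit codebook loses $k/(2\pi d)-\mathcal O(k^{-1/2})$.
- **Exponential accuracy with four RHTs (§4).** The distance is $\mathcal O(e^{-cd/k}+d^{-c})$. No fixed number of RHTs improves the order of the exponent.
- **Applications (§5).** With four RHTs, $\mathcal O(b+\log(1/\delta))$ blocks suffice for every $b$-bit codebook to keep its URR error within a factor $1\pm\delta$ in high dimension. We also bound the bias in distributed mean estimation (DME).

| Rotation | Lower bound | Upper bound |
|---|---|---|
| 2-RHT | $\Omega(1)$ [1] | $\sqrt2$ |
| 3-RHT (**new**) | $\Omega(1/L)$ | $\mathcal O(1/\sqrt L)$ |
| 4-RHT (**new**) | $2^{-3L}$ | $\mathcal O(e^{-cL})$ |
| $r$-RHT, $r\ge5$ (**new**) | $2^{-(r-1)L}$ | $\mathcal O(e^{-cL})$ |

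*Table 1: Worst-case per-coordinate 2-Wasserstein distance between a block and a standard Gaussian, as $d\to\infty$ with the number of blocks $L$ fixed.*

## 2 Notations and definitions

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, $\circ$ is the coordinatewise product, and $\gamma_n=\mathcal N(0,I_n)$. We write $\operatorname{avg}$ for an average over the $d$ indices.

**Randomized Hadamard Transform (RHT).** Let $d=2^m$ and identify indices with $m$-bit strings. Let $\chi_v(i)=(-1)^{v\cdot i}$ and $\tilde H_{vi}=\chi_v(i)/\sqrt d$. Set $R_r=\tilde HD_r\cdots\tilde HD_1$, where the $D_j$ are independent Rademacher diagonal matrices. For a unit vector $\tilde x$, let $Y^{(r)}=\sqrt d\,R_r\tilde x$.

Given $D_1,\dots,D_{r-1}$, each coordinate of $Y^{(r)}$ is a Rademacher sum of variance one. Its even moments are therefore at most those of a standard Gaussian.

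**Fourier coefficients.** For $f\in\mathbb R^d$, let $\hat f(v)=\operatorname{avg}_i f_i\chi_v(i)$. Then $\sum_v\hat f(v)^2=\operatorname{avg}_i f_i^2$.

**Block distance.** Let $k\le d$ be a power of two and let $L=d/k$. With $W_2$ denoting the Euclidean 2-Wasserstein distance, define
$$
w_r(k,d)=\sup_{\|\tilde x\|_2=1}\ \frac1{\sqrt k}\,W_2\big(Y^{(r)}_{0:k-1},\gamma_k\big).
$$
Shifting the output index by XOR with $v$ amounts to multiplying $D_r$ by $\chi_v$, so all $L$ consecutive blocks have the same law. Permuting the index bits commutes with $\tilde H$. Thus the bound $w_r(k,d)$ applies to any set of $k$ indices obtained by fixing some of the bits.

Restricting a coupling to sub-blocks shows that $w_r(k,d)$ is nondecreasing in $k$. Conditioning on $D_1$ shows that it is nonincreasing in $r$. Always $w_r\le\sqrt2$.

**Class sums.** For $0\le j<k$, let $\mathcal I_j=\{i:i\equiv j \bmod k\}$, a class of $L$ indices. For $l<k$, the sign $\chi_l(i)$ depends only on the class of $i$. Hence
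$$
Y^{(r)}_{0:k-1}=\tilde H_kZ,\qquad Z_j=\frac1{\sqrt L}\sum_{i\in \mathcal I_j}(D_r)_{ii}\,Y^{(r-1)}_i, \tag{1}
$$
where $\tilde H_k$ is the normalized Hadamard matrix of order $k$. It therefore suffices to compare $Z$ with $\gamma_k$.

For $y\in\mathbb R^L$, let $S_y$ be the law of $L^{-1/2}\sum_i\varepsilon_iy_i$ with independent Rademacher signs $\varepsilon_i$. Given $Y=Y^{(r-1)}$, the $Z_j$ are independent with laws $S_{Y_{\mathcal I_j}}$.

**Quantization error.** For a nonempty codebook $\mathcal C\subset\mathbb R^k$, let
$$
\mathcal E(\mathcal C,U)=\frac1k\,\mathbb E\inf_{z\in\mathcal C}\|U-z\|_2^2 .
$$
The distance to a set is 1-Lipschitz, so
$$
\Big|\sqrt{\mathcal E(\mathcal C,U)}-\sqrt{\mathcal E(\mathcal C,U')}\Big|\le \frac{W_2(U,U')}{\sqrt k}. \tag{2}
$$
Shannon's rate-distortion bound [13] states that $\mathcal E(\mathcal C,\gamma_k)\ge|\mathcal C|^{-2/k}$.

## 3 Composing three RHTs

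### 3.1 Sublinear blocks

We use the following form of the central limit theorem.

**Rio's inequality [14].** If $X_1,\dots,X_n$ are independent, centered and have total variance one, then $W_2^2(\sum_iX_i,\gamma_1)\le C\sum_i\mathbb EX_i^4$.

**Theorem 1 (Sublinear blocks with three RHTs).** *For all $k\le d$, we have $w_3(k,d)\le C\sqrt{k/d}$.*

*Proof.* For $y\in\mathbb R^L$, put $v=\|y\|_2^2/L$. Then
$$
W_2^2(S_y,\gamma_1)\le C\Big(L^{-2}\sum_iy_i^4+(v-1)^2\Big).
$$
For $v\ge1/2$ this follows from Rio's inequality and the triangle inequality. For $v<1/2$ the left side is at most $3/2$.

Take $y=Y^{(2)}_{\mathcal I_j}$. The first term has expectation at most $3/L$. For the second, let $f_u=(Y^{(1)}_u)^2$. Expanding fourth moments in $D_2$ gives
$$
\operatorname{Cov}\big((Y_i^{(2)})^2,(Y_{i'}^{(2)})^2\mid D_1\big)\le2\hat f(i\oplus i')^2 .
$$
By Parseval's identity, $\mathbb E(v-1)^2\le\frac2L\,\mathbb E\operatorname{avg}_uf_u^2\le 6/L$.

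Given $Y^{(2)}$, couple the $Z_j$ in (1) to independent Gaussians one at a time. This yields $W_2^2(Z,\gamma_k)\le Ck/L$. ∎

### 3.2 The bottleneck at linear block size

**Theorem 2 (Polynomial loss with three RHTs).** *Let $2\le k\le d$ and $\tilde x=(e_0+e_1)/\sqrt2$. There is a codebook $\mathcal C$ with $2^k$ points such that $\mathcal E(\mathcal C,\gamma_k)=1-\frac2\pi$ and*
$$
\mathcal E\big(\mathcal C,Y^{(3)}_{0:k-1}\big)\ge1-\frac2\pi+\frac{k}{2\pi d}-\frac C{\sqrt k}.
$$

**Proof intuition.** We reuse the input and the four-point codebook that defeat two RHTs in [1]. After two RHTs, neighboring coordinates have equal magnitudes. Thus $Z_0$ and $Z_1$ are two random signings of the same $L$ numbers, and they retain a random correlation of order $L^{-1/2}$. The codebook detects the square of this correlation. The calculation appears in Appendix A.

By Theorems 1 and 2 and inequality (2), $w_3(k,d)\to0$ as $d\to\infty$ if and only if $k=o(d)$.

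## 4 Composing four RHTs

**Theorem 3 (Exponential accuracy with four RHTs).** *There are absolute constants $c,C>0$ such that, for all $k\le d$,*
$$
w_4(k,d)\le C\big(e^{-cd/k}+d^{-c}\big).
$$

We state the two ingredients and then combine them.

### 4.1 Simulating a Rademacher sum from noisy coefficients

**Lemma 1 (Simulation).** *Let $L$ be larger than an absolute constant and let $\beta=(\log L)^{-2}$. There are Markov kernels $K_1,K_\beta$ from $\mathbb R^L$ to $[-L,L]$, depending only on the magnitudes of their input coordinates, with the following property.*

*Let $\omega=1$ with probability $\beta$ and $\omega=\beta$ otherwise. Let $\tilde S_y$ be the law of the output of $K_\omega$ on the input $y+\sqrt{32/\omega-1}\,g$, where $g\sim\gamma_L$ is independent of $\omega$. Then*
$$
\mathbb E_{y\sim\gamma_L}W_2^2(S_y,\tilde S_y)\le Ce^{-cL}.
$$

**Proof intuition.** On average, adding noise of variance $A$ to the coefficients multiplies the characteristic function of $S_y$ by $e^{-At^2/2}$. We divide out this factor, as in statistical deconvolution [15], for $|t|\le c\sqrt L$. Higher frequencies are exponentially small for typical coefficients, a phenomenon also exploited in [16]. A contour shift shows that the result is a probability density up to an exponentially small error.

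This already works at one constant noise level. We then show that all but a $\beta$ fraction of the density can be generated from a much noisier copy. The proof appears in Appendix B.

### 4.2 The noisy vector is Gaussian

Let $X=D_4Y^{(3)}$ be the vector that enters the last Hadamard matrix.

**Lemma 2 (Gaussianity under noise).** *Let $2\le L\le c\log d$. Let $\omega\in(0,1]^d$ be constant on each class $\mathcal I_j$ and i.i.d. across classes, with $\mathbb E\omega_i\le c/\log(2L)$. Let $G\sim\gamma_d$, take $\omega$, $G$ and the RHTs to be independent, and set*
$$
V_i=\sqrt{\omega_i/32}\,X_i+\sqrt{1-\omega_i/32}\,G_i .
$$
*For every input, with probability at least $1-Cd^{-1/8}$ over $Y^{(2)}$,*
$$
\mathbb E_\omega\operatorname{KL}\big(\operatorname{law}(V\mid Y^{(2)},\omega)\,\big\|\,\gamma_d\big)\le16^{-L}d .
$$

**Proof intuition.** Give an observer of $V$ a weak hint about each sign of $D_4$, at signal-to-noise ratio proportional to $p$. Let $q$ measure how well the observer can predict these signs. Let $\kappa$ be the relative entropy of $V$ from $\gamma_d$, per coordinate and given the hints.

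The I-MMSE identity shows that predictable signs make $\kappa$ grow with $p$, which gives $q\lesssim p+\kappa/p$. In the other direction, a Stein kernel built from $D_3$ gives $\kappa\lesssim q^2\log L$ after a little extra noise. This second bound needs the squared coordinates of $Y^{(2)}$ to have small nonconstant Fourier coefficients, which is the role of the first two RHTs.

Since $\mathbb E\omega_i$ is small, alternating the two inequalities divides $p$ and the bound on $q$ by four in each round. We perform $L$ rounds.

The growth argument is in the spirit of area theorems in coding theory [17]. The use of a Gaussian side channel to concentrate overlaps is standard in Bayesian inference [18]. The proof appears in Appendix C.

### 4.3 Proof of Theorem 3

For bounded $L$ or bounded $d$ there is nothing to prove. Suppose first that $L$ is larger than a constant and at most $c\log d$. Draw a level $\omega$ independently for each class, as in Lemma 1. Then $\mathbb E\omega_i\le2(\log L)^{-2}$, so Lemma 2 applies. Obtain $\tilde Z_j$ by applying $K_\omega$ to $\sqrt{32/\omega}\,V_{\mathcal I_j}$, independently for each class.

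**Step 1: Comparing $Z$ with $\tilde Z$.** Write $Y=Y^{(3)}$. The kernels ignore signs, so given $Y$ the $\tilde Z_j$ are independent with laws $\tilde S_{Y_{\mathcal I_j}}$. By Theorem 1, $W_2(Y_{\mathcal I_j},\gamma_L)\le CL/\sqrt d$.

Using common signs gives $W_2(S_y,S_{y'})\le\|y-y'\|_2$. Because of the Gaussian noise, the total variation distance between $\tilde S_y$ and $\tilde S_{y'}$ is at most $\|y-y'\|_2$. Hence $W_2^2(\tilde S_y,\tilde S_{y'})\le4L^2\|y-y'\|_2$. Lemma 1 now yields
$$
\frac1kW_2^2(Z,\tilde Z)\le C\big(e^{-cL}+L^3d^{-1/2}\big).
$$

**Step 2: Comparing $\tilde Z$ with a product law.** Let $\nu=\mathbb E_{y\sim\gamma_L}\tilde S_y$. If $V$ were standard Gaussian and independent of $\omega$, then $\tilde Z$ would have law $\nu^{\otimes k}$. By data processing, on the event of Lemma 2,
$$
\operatorname{KL}\big(\operatorname{law}(\tilde Z\mid Y^{(2)})\,\big\|\,\nu^{\otimes k}\big)\le16^{-L}d .
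$$
Marton's inequality [19] couples any law on $k$ coordinates with a product law so that the expected number of disagreements is at most $\sqrt{k\operatorname{KL}/2}$. All coordinates here lie in $[-L,L]$, so
$$
\frac1kW_2^2(\tilde Z,\nu^{\otimes k})\le4L^2\big(4^{-L}\sqrt L+Cd^{-1/8}\big).
$$

**Step 3: Conclusion.** Since $\mathbb E_{y\sim\gamma_L}S_y=\gamma_1$, Lemma 1 gives $W_2^2(\nu,\gamma_1)\le Ce^{-cL}$. The triangle inequality and (1) prove the theorem for $L\le c\log d$.

For larger $L$, let $L'$ be the largest power of two that is at most $c\log d$. Monotonicity in the block size gives $w_4(k,d)\le w_4(d/L',d)\le Cd^{-c}$. ∎

### 4.4 The entropy limit

**Theorem 4 (Lower bound).** *For $r\ge2$, we have $w_r(k,d)\ge2^{-(r-1)d/k}$. For any random rotation generated from $Ad$ bits, the corresponding distance is at least $2^{-Ad/k}$.*

*Proof.* As in the two-RHT bound of [7], we test with the distance to the support. Let $\mathcal C$ be the set of possible values of the block. The block has zero error on $\mathcal C$, so (2) and Shannon's bound show that the distance is at least $|\mathcal C|^{-1/k}$.

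In the general case $|\mathcal C|\le2^{Ad}$. For $R_r$ and $\tilde x=e_0$, the first RHT contributes only a global sign, which is absorbed into $D_2$. Hence $|\mathcal C|\le2^{(r-1)d}$. ∎

## 5 Applying the 4-RHT results to quantization

### 5.1 Codebook universality for long blocks

Let $U^{\mathrm{URR}}$ be the first block of $\sqrt d\,\mathcal R_U\tilde x$, where $\mathcal R_U$ is a URR.

**Theorem 5 (4-RHT codebook universality).** *For every input, every $k\le d$ and every nonempty $\mathcal C\subset\mathbb R^k$,*
$$
\Big|\sqrt{\mathcal E(\mathcal C,Y^{(4)}_{0:k-1})}-\sqrt{\mathcal E(\mathcal C,U^{\mathrm{URR}})}\Big|\le C\big(e^{-cd/k}+d^{-c}\big).
$$
*If $|\mathcal C|\le2^{bk}$, $0<\delta\le1/2$ and $\min(d/k,\log d)\ge C(b+\log(1/\delta))$, then the two errors agree within a factor $1\pm\delta$.*

*Proof.* Coupling $G\sim\gamma_d$ with $\sqrt d\,G/\|G\|_2$ gives $W_2^2(U^{\mathrm{URR}},\gamma_k)\le2k/d$. The first claim follows from (2) and Theorem 3. The second follows because $\sqrt{\mathcal E(\mathcal C,\gamma_k)}\ge2^{-b}$. ∎

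With three RHTs, Theorem 2 shows that $\Omega(1/\delta)$ blocks are needed already for $b=1$. The codebook in the proof of Theorem 4 shows that the linear dependence on $b$ is necessary.

Theorem 5 covers lattices and trellis codes. It also covers quantizers that choose the best of several variable-length segmentations of a window of $k$ coordinates, since such a quantizer searches a union of codebooks.

### 5.2 Bias and distributed mean estimation

Let $\mathcal C$ be a finite codebook with at least two points, all of norm $\sqrt k$. Let $Q$ replace each block by a nearest codeword. For $G\sim\gamma_k$, set
$$
\mu_{\mathcal C}=\frac1k\,\mathbb E\max_{z\in\mathcal C}\langle z,G\rangle,\qquad
\hat x=\frac{\|x\|_2}{\mu_{\mathcal C}\sqrt d}\,R_r^{-1}Q\big(\sqrt d\,R_r\tilde x\big),
$$
where $\tilde x=x/\|x\|_2$.

**Theorem 6 (DME with long blocks).** *Let $\delta=w_r(k,d)/\mu_{\mathcal C}$. Then $\|\mathbb E\hat x-x\|_2^2\le(4\delta+\delta^2)\|x\|_2^2$. If $N$ clients use independent rotations, then*
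$$
\frac{\mathbb E\|\hat x_{\mathrm{avg}}-x_{\mathrm{avg}}\|_2^2}{\frac1N\sum_{n}\|x_{(n)}\|_2^2}\le\frac{\mu_{\mathcal C}^{-2}-1}N+6\delta+\delta^2 .
$$

*Proof.* We adapt the convexity argument used for DRIVE in [1]. Assume $\|x\|_2=1$. For a unit vector $u$, let
$$
F(u)=\frac1{\mu_{\mathcal C}\,d}\,\mathbb E\max_{z\in\mathcal C^L}\langle z,\sqrt d\,R_ru\rangle .
$$
The maximum is a sum of $\sqrt k$-Lipschitz functions of the blocks, so $|F(u)-1|\le\delta$. Also, $\langle\mathbb E\hat x,u\rangle\le F(u)$, with equality at $u=x$.

Thus $\|\mathbb E\hat x\|_2\le1+\delta$ and $\langle\mathbb E\hat x,x\rangle\ge1-\delta$, which gives the bias bound. Since $\|\hat x\|_2=1/\mu_{\mathcal C}$, the variance is at most $\mu_{\mathcal C}^{-2}-1+2\delta$. The last claim follows from independence and Jensen's inequality. ∎

Random spherical codebooks with $2^{bk}$ points have $\mu_{\mathcal C}^2\to1-4^{-b}$ as $k\to\infty$. The leading term then tends to $1/(N(4^b-1))$. At one bit this is $1/(3N)$, compared with $(\pi/2-1)/N$ for DRIVE. This statement concerns accuracy only, and the cost of searching the codebook is a separate matter.

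## 6 Conclusion

For blocks of linear size, the worst-case distance from a Gaussian is constant after two RHTs, polynomially small in the number of blocks after three, and exponentially small after four. Beyond four, a fixed number of additional RHTs can improve only the constant in the exponent.

Several questions remain. Our constants are far from practical values, and we did not optimize the $d^{-c}$ term. For three RHTs, the exact rate lies between $1/L$ and $1/\sqrt L$. Finally, the simulation step uses the class structure (1) of consecutive blocks, so the proof does not cover arbitrary $k$-dimensional projections.

## A Deferred analysis for Section 3.2

### Proof of Theorem 2

**Step 1: The codebook.** Let $\alpha=2/\sqrt\pi$, let $\mathcal C_2=\{(\pm\alpha,0),(0,\pm\alpha)\}$, and put $\mathcal C=\tilde H_k(\mathcal C_2^{k/2})$. By (1), this quantizes each pair $(Z_{2j},Z_{2j+1})$ with $\mathcal C_2$. The squared error on a pair is
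$$
z_0^2+z_1^2+\alpha^2-\alpha\big(|z_0+z_1|+|z_0-z_1|\big).
$$
For a standard Gaussian pair, the parenthesis has mean $4/\sqrt\pi$ and the error has mean $2-4/\pi$. We treat $(Z_0,Z_1)$; the calculation for the other pairs is identical.

**Step 2: The law of a pair.** Given $D_1$, the vector $Y^{(1)}$ has magnitude $\sqrt2$ on the indices of one parity and vanishes elsewhere. Hence $Y^{(2)}_{i\oplus1}=\pm Y^{(2)}_i$, with a sign determined by $D_1$. The even-indexed coordinates of $Y^{(2)}$ are uncorrelated and have variance one. It follows that
$$
Z_0\pm Z_1=\frac2{\sqrt L}\sum_{i\in J_\pm}(D_3)_{ii}Y_i^{(2)},
$$
where $(J_+,J_-)$ is a uniformly random partition of $\mathcal I_0$ determined by $D_1$ and $D_3$. Write $|J_\pm|=L(1\pm\theta)/2$, so that $\mathbb E\theta^2=1/L$.

Given $D_1$ and $D_3$, the variable $Z_0\pm Z_1$ is a Rademacher sum in $D_2$. It has variance $2(1\pm\theta)$, and its coefficients have magnitude at most $\sqrt{8/k}$.

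**Step 3: The gap.** By the $W_1$ Berry–Esseen inequality [20], the $W_1$ distance from a Rademacher sum to the Gaussian of the same variance is at most $C$ times its largest coefficient. Since $\sqrt{1+\theta}+\sqrt{1-\theta}\le2-\theta^2/4$,
$$
\mathbb E\big(|Z_0+Z_1|+|Z_0-Z_1|\big)\le\frac2{\sqrt\pi}\Big(2-\frac1{4L}\Big)+\frac C{\sqrt k}.
$$
Also $\mathbb EZ_0^2=\mathbb EZ_1^2=1$. The error on the pair therefore exceeds the Gaussian error by at least $\frac1{\pi L}-Ck^{-1/2}$. Dividing by two proves the theorem. ∎

## B Deferred analysis for Section 4.1

### Proof of Lemma 1

**Step 1: Undoing the noise on average.** Let $\varphi_v(t)=\prod_i\cos(tv_i/\sqrt L)$ be the characteristic function of $S_v$, and let $\psi_{A,v}(t)=e^{At^2/2}\varphi_v(t)$. Averaging each cosine gives
$$
\mathbb E_g\,\psi_{A+A',\,v+\sqrt{A'}g}(t)=\psi_{A,v}(t). \tag{3}
$$
Write $\psi_v=\psi_{31,v}$. Call $v$ *good* if
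$$
\Big|\frac{\|v\|_2^2}L-32\Big|\le\frac14\qquad\text{and}\qquad\frac1L\sum_{|v_i|>M}v_i^2\le\frac14 .
$$
Fix a sufficiently large absolute constant $M$. By Bernstein's inequality, $v\sim\mathcal N(0,32I_L)$ is good with probability at least $1-Ce^{-c_1L}$.

Let $T=c_0\sqrt L$, where $c_0$ is a sufficiently small constant that satisfies $62c_0^2\le c_1/2$. Let $\Theta$ be a smooth even cutoff with values in $[0,1]$ and bounded first and second derivatives, equal to one on $[-T,T]$ and zero outside $[-2T,2T]$.

**Step 2: The deconvolved function is almost a density.** Fix a good $v$ and define
$$
\Lambda(\zeta)=\sum_{|v_i|\le M}\log\cosh\Big(\frac{\zeta v_i}{\sqrt L}\Big)-\frac{31}2\zeta^2 .
$$
Then $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)\in[\frac12,\frac54]$. On the complex disc $|\zeta|\le4T$, the function $\Lambda$ is analytic and
$$
|\Lambda''(\zeta)-\Lambda''(0)|\le CM^2c_0^2\le\tfrac14 .
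$$
Cauchy's estimate gives $|\Lambda'''|\le1/T$ for $|\zeta|\le3T$. For real $|\theta|\le T$ and $|t|\le2T$, Taylor's formula gives
$$
0\le\Lambda(\theta)\le\theta^2,\qquad\operatorname{Re}\Lambda(\theta+it)\le\Lambda(\theta)-t^2/8. \tag{4}
$$

Consider the real even function
$$
u_v(z)=\frac1{2\pi}\int\Theta(t)e^{\Lambda(it)-itz}\,dt .
$$
Let $z\ge0$ and $0\le\theta\le T/4$. Discard $|t|>T$ and shift the contour by $\theta$. By (4),
$$
u_v(z)=\frac1{2\pi}\int_{-T}^Te^{\Lambda(\theta+it)-(\theta+it)z}\,dt+\mathcal O\big(Te^{-T^2/16}\big).
$$
Taking $\theta=\min(z/2,T/4)$ yields
$$
|u_v(z)|\le Ce^{-z^2/4}+Ce^{-cL}.
$$

For $z\le T/16$, choose instead the solution $\theta\le4z$ of $\Lambda'(\theta)=z$. The integrand then equals
$$
e^{\Lambda(\theta)-\theta z}\,\exp\big(-\Lambda''(\theta)t^2/2+\mathcal O(|t|^3/T)\big).
$$
The second factor has modulus at most $e^{-t^2/8}$, so its integral is $\sqrt{2\pi/\Lambda''(\theta)}+o(1)$, uniformly as $L\to\infty$. The first factor is at least $e^{-4z^2}$. Combining this with the bound on $|u_v|$ for $z>T/16$, we obtain
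$$
u_v(z)\ge ce^{-4z^2}-Ce^{-cL}\qquad\text{for all }z .
$$

Two integrations by parts also give $|u_v(z)|\le C/z^2$. Hence the negative part of $u_v$, and the restriction of $u_v$ to $|z|>L/2$, both have $L^1$ norm at most $Ce^{-cL}$.

Convolve $u_v$ with the law of $L^{-1/2}\sum_{|v_i|>M}\varepsilon_iv_i$. This Rademacher sum has variance at most $1/4$, is subgaussian, and is bounded by $\sqrt L/2$. The resulting function $h_v$ has Fourier transform $\Theta\psi_v$, and in particular integral one.

Let $f_v$ be the positive part of $h_v$, restricted to $[-L,L]$ and normalized to a probability density. The preceding estimates imply
$$
\|f_v-h_v\|_1+\|f_v-h_v\|_\infty\le Ce^{-cL}, \tag{5}
$$
$$
ce^{-8z^2}-Ce^{-cL}\le f_v(z)\le Ce^{-cz^2}+Ce^{-cL}. \tag{6}
$$

**Step 3: Generating most of $f_v$ from a noisier copy.** Let $A_0=32/\beta-1$ and $v'=v+\sqrt{A_0-31}\,g'$, with $g'\sim\gamma_L$. Put $T_0^2=(\log L)/200$ and
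$$
h^0_{v'}(z)=\frac1{2\pi}\int_{-T_0}^{T_0}\psi_{A_0,v'}(t)e^{-itz}\,dt .
$$
By (3), $\psi_{A_0,v'}(t)$ has mean $\psi_v(t)$. With $b=(A_0-31)t^2/L$ and $\theta_i=tv_i/\sqrt L$, its second moment is
$$
e^{31t^2}\prod_i\big(\cos^2\theta_i\cosh b+\sin^2\theta_i\sinh b\big).
$$
Each factor is at most $\cosh b$, and it exceeds $\cos^2\theta_i$ by at most $b^2+2b\theta_i^2$. For good $v$ and $|t|\le T_0$, the variance is therefore at most
$$
Ce^{31t^2}(Lb^2+bt^2)\le L^{-1/2}.
$$
By (4), $|\Theta\psi_v(t)|\le e^{-t^2/8}$, which controls the omitted frequencies. Together with (5), this gives
$$
\mathbb E_{g'}\|h^0_{v'}-f_v\|_\infty\le CL^{-c}. \tag{7}
$$

Let $I=[-(\log L)^{1/4},(\log L)^{1/4}]$, and let $C_1$ be a constant with $\|f_v\|_\infty\le C_1-1$ for all good $v$. If $0\le h^0_{v'}\le C_1$ on $I$ and $\int_Ih^0_{v'}\ge1/2$, let $K_\beta(v')$ be the normalized restriction of $h^0_{v'}$ to $I$. Otherwise let it be uniform on $I$.

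By (6), $f_v\ge ce^{-8\sqrt{\log L}}$ on $I$, and $f_v$ has mass $o(\beta)$ outside $I$. By (7) and Markov's inequality, the density $K_\beta(v')$ is at most $(1+o(\beta))f_v$ except with probability $CL^{-c}$. It is always supported on $I$ and bounded by a constant. Thus, for good $v$ and large $L$,
$$
\bar K(v):=\mathbb E_{g'}K_\beta(v')\le(1+o(\beta))f_v\le\frac{f_v}{1-\beta}.
$$

We may therefore define the probability density
$$
K_1(v)=\frac{f_v-(1-\beta)\bar K(v)}{\beta}
$$
for good $v$, and we set $K_1(v)=\bar K(v)$ otherwise. Both kernels are invariant under sign changes of the input coordinates.

Realize both noise levels in the lemma through $v=y+\sqrt{31}\,g$, adding the further noise $g'$ when $\omega=\beta$. Given a good $v$, the output has density exactly $\beta K_1(v)+(1-\beta)\bar K(v)=f_v$.

**Step 4: Comparing the two laws.** Let $\tilde\varphi_y$ be the characteristic function of $\tilde S_y$. By (3), $\mathbb E_g\psi_v=\varphi_y$. For every $v$, $|\Theta\psi_v|\le e^{62T^2}$. Hence (5) gives
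$$
|\tilde\varphi_y(t)-\Theta(t)\varphi_y(t)|\le Ce^{-cL}+(1+e^{62T^2})\,\mathbb P(v\text{ is not good}\mid y).
$$
For $y\sim\gamma_L$, the right side has mean at most $Ce^{-cL}$, by the choice of $c_0$. Moreover, for $|t|\ge T$,
$$
\mathbb E_y\varphi_y(t)^2=\Big(\frac{1+e^{-2t^2/L}}2\Big)^L\le e^{-cL}.
$$
Therefore $\sup_t\mathbb E_y|\tilde\varphi_y(t)-\varphi_y(t)|\le\delta$, where $\delta=Ce^{-cL}$.

Convolve both laws with $\mathcal N(0,\delta)$. This moves each by at most $\sqrt\delta$ in $W_2$. By Fourier inversion, the supremum distance between the resulting densities has mean at most $\sqrt\delta$.

Finally, use the inequality $W_2^2(\mu,\mu')\le2\int z^2\,d|\mu-\mu'|$. The region $|z|\le2L$ contributes $CL^3\sqrt\delta$ in expectation. The remaining region contributes at most $Ce^{-cL}$, because $\tilde S_y$ is supported on $[-L,L]$ and $\mathbb E_yS_y=\gamma_1$. ∎

## C Deferred analysis for Section 4.2

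### C.1 Auxiliary results

A *Stein kernel* of a centered random vector $V$ is a matrix function $\tau$ such that $\mathbb E[Vf(V)]=\mathbb E[\tau(V)\nabla f(V)]$ for smooth test functions $f$.

**Entropy bound ([21, Proposition 2.4], based on [22]).** Suppose $V$ has a smooth density and a Stein kernel $\tau$. The Fisher information of $e^{-t}V+\sqrt{1-e^{-2t}}\,G$ relative to $\gamma_d$, for an independent $G\sim\gamma_d$, is at most
$$
\frac{e^{-4t}}{1-e^{-2t}}\,\mathbb E\|\tau(V)-I\|_F^2 .
$$
Integrating with de Bruijn's identity gives, for $0<\ell<1$,
$$
\operatorname{KL}\big(\sqrt \ell\,V+\sqrt{1-\ell}\,G\,\big\|\,\gamma_d\big)\le\frac12\log\Big(\frac1{1-\ell}\Big)\,\mathbb E\|\tau(V)-I\|_F^2. \tag{8}
$$

**I-MMSE identity [23].** Let $\varepsilon$ be a random sign, let $\mathcal F$ be arbitrary side information, and let $\Gamma=\sqrt p\,\varepsilon+N$ with $N$ an independent standard Gaussian. Then
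$$
\frac{d}{dp}I(\varepsilon;\Gamma\mid\mathcal F)=\frac12\Big(1-\mathbb E\big[\mathbb E[\varepsilon\mid\Gamma,\mathcal F]^2\big]\Big).
$$
By the chain rule, this gives the partial derivatives of the mutual information for several such channels.

**Concentration [19].** An $A$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/A^2}$. By Talagrand's inequality, the same holds for a convex $A$-Lipschitz function of independent signs. For a smooth convex function $f$ of independent signs, the Efron–Stein inequality gives $\operatorname{Var}f\le C\,\mathbb E\|\nabla f\|_2^2$.

### C.2 Proof of Lemma 2

Write $a=Y^{(2)}$, and let $s$ and $\varepsilon$ be the diagonals of $D_3$ and $D_4$. Then $X=\varepsilon\circ\tilde H(a\circ s)$. For $\lambda\in[\frac12,1]$ and $p\in[0,1]$, put $\rho_i=\sqrt{\lambda\omega_i/16}$ and define
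$$
V^\lambda_i=\rho_iX_i+\sqrt{1-\rho_i^2}\,G_i,\qquad\Gamma^p_i=\sqrt{p\omega_i}\,\varepsilon_i+N_i,
$$
where $N\sim\gamma_d$ is independent of everything else. The vector in the lemma is $V^{1/2}$, and $\Gamma^p$ is the vector of hints.

Let $\eta=c_2/\log(2L)$, where $c_2$ is a small constant chosen in Step 6. We assume $\mathbb E\omega_i\le\eta$. Since $2\le L\le c\log d$, we may assume that $d$ is large and that $64^L\le d^{1/32}$.

**Step 1: One-dimensional Stein kernels.** Let $\xi=\frac14\,a\circ s+\frac{\sqrt{15}}4\,g$, with $g\sim\gamma_d$. We can realize $V^\lambda$ as
$$
V^\lambda=\sqrt{\lambda\omega}\circ\varepsilon\circ\tilde H\xi+\sqrt{1-\lambda\omega}\circ G', \tag{9}
$$
where $G'$ is another independent standard Gaussian vector.

Given $a$, the coordinates $\xi_u$ are independent. Put $b=|a_u|/4$ and let $\phi$ be the density of $\mathcal N(0,15/16)$. The density of $\xi_u$ is $\varrho(z)=\frac12(\phi(z-b)+\phi(z+b))$, and its Stein kernel is
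$$
\tau_u(z)=\frac1{\varrho(z)}\int_z^\infty t\varrho(t)\,dt=\frac{15}{16}+\frac b{2\varrho(z)}\int_{-b}^b\phi(z-t)\,dt .
$$
Since $\cosh$ is increasing on $[0,\infty)$, the last term is at most $b^2e^{a_u^2/30}$. Also $\mathbb E[\tau_u(\xi_u)\mid a]=\mathbb E[\xi_u^2\mid a]$. Thus $B_u=\tau_u(\xi_u)-1$ satisfies
$$
|B_u|\le Ce^{a_u^2/16},\qquad\mathbb E[B_u\mid a]=\frac{a_u^2-1}{16}.
$$

**Step 2: What the first two RHTs provide.** We claim that, with probability at least $1-Cd^{-1/8}$,
$$
\|a\|_\infty\le\log d,\qquad\operatorname{avg}_ue^{a_u^2/8}\le3,\qquad d\sum_w\mathbb E[\hat B(w)^4\mid a]\le d^{1/8}. \tag{10}
$$
The first bound follows from Hoeffding's inequality.

Write $a=\tilde H(y\circ\sigma)$, where $y=Y^{(1)}$ and $\sigma$ is the diagonal of $D_2$. Given $y$, the average in the second bound is a convex function of $\sigma$ with mean less than $2$. By Efron–Stein, its conditional variance is at most $C\|y\|_\infty^2/d$. Since $\mathbb E\|y\|_\infty^2\le C\log d$, Chebyshev's inequality gives the second bound.

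For the third bound, it suffices to show $\mathbb E\hat B(w)^4\le C/d^2$ and apply Markov's inequality. Given $a$, the centered part of $\hat B(w)$ is an average of independent variables. Its fourth moment is at most $Cd^{-2}\,\mathbb E\operatorname{avg}_ue^{a_u^2/4}\le C/d^2$.

The conditional mean of $\hat B(0)$ is zero. For $w\ne0$, the conditional mean of $\hat B(w)$ is
$$
\frac1{16d}\sum_iy_iy_{i\oplus w}\sigma_i\sigma_{i\oplus w}.
$$
This is the covariance expression of [1], a Rademacher sum over $d/2$ disjoint pairs. Its fourth moment is at most $Cd^{-2}\,\mathbb E(\operatorname{avg}_iy_i^4)^2\le C/d^2$.

For the rest of the proof, fix a vector $a$ that satisfies (10).

**Step 3: Small entropy makes the signs hard to predict.** Define
$$
q(\lambda,p)=\mathbb E\Big[\omega_i\,\mathbb E[\varepsilon_i\mid\omega,V^\lambda,\Gamma^p]^2\Big],\qquad
\kappa(\lambda,p)=\frac1d\,\mathbb E\operatorname{KL}\big(\operatorname{law}(V^\lambda\mid\omega,\Gamma^p)\,\big\|\,\gamma_d\big).
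$$
The value $q$ does not depend on $i$. Indeed, the shift $i\mapsto i\oplus v$ permutes the classes and replaces $s$ by $s\circ\chi_v$, so it preserves the joint law. Both $q$ and $\kappa$ are nondecreasing in $p$, and $q\le\eta$.

The vectors $V^\lambda$ and $\Gamma^p$ are independent given $(\omega,\varepsilon)$. Therefore
$$
d\big(\kappa(\lambda,p)-\kappa(\lambda,0)\big)=I(V^\lambda;\Gamma^p\mid\omega)=I(\varepsilon;\Gamma^p\mid\omega)-I(\varepsilon;\Gamma^p\mid\omega,V^\lambda).
$$
The I-MMSE identity gives
$$
2\,\partial_p\kappa=q-\mathbb E\big[\omega_i\tanh^2(\sqrt{p\omega_i}\,\Gamma_i^p)\big]\ge q-2\eta p .
$$
Integrating over $[p/2,p]$ yields
$$
q(\lambda,p/2)\le\frac{4\kappa(\lambda,p)}p+2\eta p. \tag{11}
$$

**Step 4: The overlap of two posterior samples is evenly spread.** Fix $\lambda$ and $p_*\in[4^{-L},1]$, and let $\theta=d^{-1/8}$. Since $q$ is monotone and bounded, there is a $p$ such that
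$$
[p-3\theta,p+3\theta]\subset[p_*/2,p_*],\qquad q(\lambda,p+3\theta)-q(\lambda,p-3\theta)\le C\theta/p_*. \tag{12}
$$
Write $V=V^\lambda$, $\Gamma=\Gamma^p$ and $q=q(\lambda,p)$. Let $(\varepsilon',\xi')$ be a conditionally independent copy of $(\varepsilon,\xi)$ given $(\omega,V,\Gamma)$. Denote the average over this copy by $\langle\cdot\rangle$, and put $\Delta_i=\omega_i\varepsilon_i\varepsilon_i'$. We claim that, with probability at least $1-Cd^{-2}$,
$$
|\hat\Delta(0)-q|+\max_{v\ne0}|\hat\Delta(v)|\le C\theta/p_*. \tag{13}
$$

Fix a set $J=\{i:\chi_v(i)=1\}$ with $v\ne0$, or the complement of such a set. Let $F(V,\Gamma)$ be the log-likelihood ratio of the observations against pure noise, given $\omega$:
$$
F(V,\Gamma)=\log\mathbb E_{s',\varepsilon'}\exp\sum_i\Big(\frac{\rho_iV_iX_i'-\rho_i^2X_i'^2/2}{1-\rho_i^2}+\sqrt{p\omega_i}\,\Gamma_i\varepsilon_i'-\frac{p\omega_i}2\Big).
$$
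In this formula $s'$ and $\varepsilon'$ are uniform signs, and $X'=\varepsilon'\circ\tilde H(a\circ s')$.

For $t=\pm\theta$, obtain $\tilde\Gamma$ from $\Gamma$ by adding $t\sqrt{\omega_i/p}\,\varepsilon_i$ for each $i\in J$. Then
$$
F(V,\tilde\Gamma)-F(V,\Gamma)=\log\Big\langle\exp\Big(t\sum_{i\in J}\Delta_i\Big)\Big\rangle. \tag{14}
$$
The vector $\tilde\Gamma$ is itself a vector of hints. Its parameter is $p'=p+2t+t^2/p$ on $J$ and $p$ elsewhere.

Let $\Psi_\omega(p')$ be the relative entropy, given $\omega$, of these modified observations from pure noise. Nonnegativity of relative entropy gives
$$
\mathbb E[F(V,\tilde\Gamma)\mid\omega]\le\Psi_\omega(p'),\qquad\mathbb E[F(V,\Gamma)\mid\omega]=\Psi_\omega(p).
$$
Writing $p_i$ for the hint parameter at $i$ and using $\mathbb EX_i^2=1$, we have
$$
\Psi_\omega(p')=\frac12\sum_i\Big(\frac{\rho_i^2}{1-\rho_i^2}+p_i\omega_i\Big)-I(s,\varepsilon;V,\tilde\Gamma),
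$$
where the mutual information is taken at the fixed value of $\omega$.

By the I-MMSE identity, the derivative of $\mathbb E\Psi_\omega$ in $p'$ is $\frac12\sum_{i\in J}\mathbb E[\omega_im_i^2]$, where $m_i$ is the posterior mean of $\varepsilon_i$. Stronger hints can only increase these terms, so each lies between $q(\lambda,p-3\theta)$ and $q(\lambda,p+3\theta)$. Using (12), $|J|=d/2$ and $d\theta^2=d^{3/4}$, we get
$$
\mathbb E\Psi_\omega(p')-\mathbb E\Psi_\omega(p)\le\frac{tdq}2+\frac{Cd^{3/4}}{p_*}. \tag{15}
$$

We next show that both $\Psi_\omega$ and $F$ are concentrated.

*Concentration of $\Psi_\omega$.* The observations in one class carry at most $CL$ nats of information given all the others. Hence changing $\omega$ on one class changes $\Psi_\omega$ by at most $CL$. By McDiarmid's inequality, $\Psi_\omega$ is within $d^{3/4}$ of its mean except with probability $2e^{-c\sqrt d/L}$.

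*Concentration of $F$ given $\omega$.* The function $F$ is convex and $C\sqrt d$-Lipschitz. The observations $(V,\Gamma)$ and $(V,\tilde\Gamma)$ are affine in each of $(G,N)$, $\varepsilon$ and $s$ separately. The respective Lipschitz constants are at most $1$, $2+\|\tilde H(a\circ s)\|_\infty$ and $\|a\|_\infty$. By (10) and Hoeffding's inequality, all three are $\mathcal O(\log d)$, except for a set of $s$ of probability at most $2de^{-(\log d)^2/2}$.

Average over $(G,N)$, then over $\varepsilon$, then over $s$. Averaging preserves convexity and Lipschitz bounds, so the concentration inequalities of C.1 apply to each of the three increments. Thus $F(V,\Gamma)$ and $F(V,\tilde\Gamma)$ are within $d^{3/4}$ of their conditional means except with probability $d^{-4}$.

It follows that, with probability at least $1-d^{-3}$, the quantity (14) satisfies the bound in (15) with a larger $C$. Apply Markov's inequality under $\langle\cdot\rangle$ for both signs of $t$. This gives
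$$
\Big|\frac1d\sum_{i\in J}\Delta_i-\frac q2\Big|\le\frac{C\theta}{p_*}
$$
except with probability $Cd^{-3}$. A union bound over the $2(d-1)$ sets $J$ proves (13).

**Step 5: Unpredictable signs give small entropy.** Given $(\omega,\Gamma,\varepsilon)$, equation (9) expresses $V$ as a linear image of independent centered variables. Hence, given $(\omega,\Gamma)$, the vector $V$ is centered and has Stein kernel $I+\mathbb E[\Sigma\mid\omega,V,\Gamma]$, where
$$
\Sigma_{ij}=\lambda\sqrt{\omega_i\omega_j}\,\varepsilon_i\varepsilon_j\,\hat B(i\oplus j).
$$
Let $B'$ be computed from the posterior copy $\xi'$. Writing the square of a conditional mean as a product over the two copies gives
$$
\frac1d\,\mathbb E\big\|\mathbb E[\Sigma\mid\omega,V,\Gamma]\big\|_F^2=\lambda^2\,\mathbb E\sum_w\hat B(w)\hat B'(w)\operatorname{avg}_i\Delta_i\Delta_{i\oplus w}.
$$
Decompose the autocorrelation as
$$
\operatorname{avg}_i\Delta_i\Delta_{i\oplus w}=\hat\Delta(0)^2+A(w),\qquad A(w)=\sum_{v\ne0}\hat\Delta(v)^2\chi_v(w).
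$$
The first part contributes $\hat\Delta(0)^2\operatorname{avg}_uB_uB_u'$, which is at most $C\hat\Delta(0)^2$ by (10).

For the second part, Parseval's identity gives $\sum_wA(w)^2\le d\max_{v\ne0}\hat\Delta(v)^2$. By Cauchy–Schwarz, (10) and (13), its expected contribution is at most
$$
\Big(d\sum_w\mathbb E\hat B(w)^4\Big)^{1/2}\Big(\mathbb E\max_{v\ne0}\hat\Delta(v)^2\Big)^{1/2}\le\frac{Cd^{-1/16}}{p_*}.
$$

Suppose $\lambda-\frac1{2L}\ge\frac12$. Apply (8) given $(\omega,\Gamma)$, with $\ell=1-\frac1{2L\lambda}$. The added noise turns $V^\lambda$ into $V^{\lambda-1/(2L)}$. Using (13) and monotonicity in $p$, we conclude that
$$
\kappa\Big(\lambda-\frac1{2L},\frac{p_*}2\Big)\le C\log(2L)\Big(q(\lambda,p_*)^2+\frac{d^{-1/16}}{p_*}\Big). \tag{16}
$$

**Step 6: Alternating the two inequalities.** Let $\lambda_j=1-\frac j{2L}$ and $p_j=4^{-j}$. We show by induction that
$$
q(\lambda_j,p_j)\le8\eta p_j\qquad\text{for }0\le j\le L .
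$$
This holds for $j=0$ because $q\le\eta$. If it holds for some $j<L$, then (16) gives
$$
\kappa(\lambda_{j+1},p_j/2)\le C\log(2L)\Big(64\eta^2p_j^2+\frac{d^{-1/16}}{p_j}\Big)\le\frac{\eta p_j^2}8. \tag{17}
$$
The last inequality holds because $\eta\log(2L)=c_2$ is sufficiently small, $p_j^{-3}\le64^L\le d^{1/32}$, and $d$ is large. Applying (11) at $p=p_j/2$ now gives
$$
q(\lambda_{j+1},p_{j+1})\le\eta p_j+\eta p_j=8\eta p_{j+1},
$$
which completes the induction.

Finally, (17) with $j=L-1$ yields
$$
\kappa(\tfrac12,0)\le\kappa(\lambda_L,p_{L-1}/2)\le2\eta\cdot16^{-L}\le16^{-L}.
$$
This is the claim of the lemma. ∎
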